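# Universal Near-Optimal Coresets for Robust Clustering in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coresets for $(k,z)$-clustering with $m$ outliers in $\mathbb R^d$. Huang, Jiang, Lou and Wu constructed an $\epsilon$-coreset of size $O(m)+\tilde O(k^3\epsilon^{-3z-2})$ in $\tilde O(nkd)$ time. P. Huang, Li and Wu recently determined the optimal size up to logarithmic factors, and attained it in polynomial time. Both constructions are tailored to one choice of $(k,m,\epsilon)$.

We show that these parameters need not be chosen. Given only the dataset and $z$, our algorithm computes a nested chain of weighted subsets. A subset of size $N$ in the chain is a coreset *simultaneously* for all triples $(k,m,\epsilon)$ whose optimal worst-case coreset size is at most $N/\operatorname{polylog}N$. The whole chain is computed in $O(nd+n\operatorname{polylog}n)$ time, which is optimal up to a constant factor once $d\ge\operatorname{polylog}n$. If the parameters are given, the same time suffices for a coreset of near-optimal size in which the coefficient of $m$ is one. The algorithm computes no approximate clustering. It repeatedly moves weight at random between nearby points, which it selects by their distances to heavier neighbors.

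## 1 Introduction

We show that a single coreset for Euclidean clustering with outliers can be near-optimal for all numbers of centers, all numbers of outliers and all accuracies at once. Moreover, it can be computed in essentially the time needed to read the data.

**Robust Clustering.** Fix a constant $z\ge1$. Given a set $X\subset\mathbb R^d$ of $n$ points, the $(k,z,m)$-Robust Clustering problem [CKMN01] asks for a set $C$ of $k$ centers that minimizes
$$\operatorname{cost}^{(m)}(X,C):=\min_{L\subseteq X,\ |L|=m}\ \sum_{x\in X\setminus L}\operatorname{dist}(x,C)^z .$$
The cases $z=1$ and $z=2$ are $k$-Median and $k$-Means with $m$ outliers.

**Computational Challenges.** The discarded points change with $C$, and the classical constant-factor approximations [Che08, KLS18] are slow. One therefore wants to compress the data first. The compression should be fast even for large $k$. Ideally it should also come before the choice of $k$ and $m$, since these are usually found by trying many values.

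**Coresets.** A $(k,m,\epsilon)$-coreset is a weighted subset that preserves the cost within a factor $1\pm\epsilon$, for every set of $k$ centers and every outlier budget up to $m$. The first construction had exponential size [FS12]. Huang, Jiang, Lou and Wu [HJLW23] obtained size $O(m)+\tilde O(k^3\epsilon^{-3z-2})$ in $\tilde O(nkd)$ time. After improvements in [HLLW25, JL25, HJLW26], P. Huang, Li and Wu [HLW26] proved that the optimal size is $\Theta(m)+\tilde\Theta(\Phi)$. Here $\Phi:=\min\{\Phi_1,\Phi_2\}$, with
$$\Phi_1:=k\epsilon^{-z-2},\qquad \Phi_2:=k\big(k^{\frac z{z+2}}\epsilon^{-2}+M\big),\qquad M:=\begin{cases}m^{\frac z{z+2}}\epsilon^{-\frac4{z+2}},&z\le2,\\ \min\{m,\sqrt m\,\epsilon^{-z/2}\},&z>2.\end{cases}\tag{1}$$

Their algorithm runs in polynomial time. Like that of [HJLW23], it starts from an approximate solution for the given $k$ and $m$ and assigns every point to one of its centers. This is expensive for large $k$, and it ties the coreset to the parameters. Can one coreset attain the optimal tradeoff for all parameters, and can it be found in time that does not grow with them?

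### 1.1 Our Contributions

We answer both questions affirmatively. In size bounds, $\tilde O$ hides factors polylogarithmic in $k$, $m$ and $\epsilon^{-1}$. Our size bounds do not depend on $n$ or $d$.

**Theorem 1.1 (Informal; see Theorem 3.1).** *Each of the following can be computed by a randomized algorithm in $O(nd+n\operatorname{polylog}n)$ time.*

1. *Given only $X$ and $z$: a chain of weighted sets $X=S_0\supset S_1\supset\cdots$, each at least half as large as the previous one, such that $S_j$ is a $(k,m,\epsilon)$-coreset simultaneously for all triples with*
$$|S_j|\ \ge\ \min\big\{O(m)+\tilde O(\Phi_1),\ \ O(m\log m)+\tilde O(\Phi_2)\big\}.$$
2. *Given also $k,m,\epsilon$: a $(k,m,\epsilon)$-coreset of size $m+\tilde O(\Phi)$.*

The theorem improves the size, the running time and the guarantee of [HJLW23]. It goes beyond [HLW26] in two main respects.

*The guarantee is universal.* Part 1 serves all triples with $m+\Phi\le s$ using $\tilde O(s)$ points and one weight function, which is optimal up to logarithmic factors. To get this guarantee from the theorem of [HLW26], one must apply it with the largest $k=\Theta(s)$ and the smallest $\epsilon=\Theta(s^{-1/2})$ together. That gives size $\tilde O(s^{2+z/(z+2)})$, which is $\tilde O(s^{7/3})$ for $k$-Median and $\tilde O(s^{5/2})$ for $k$-Means.

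*The running time is free of $k$, $m$ and $\epsilon$.* It matches an $\Omega(nd)$ lower bound (Section 4) once $d\ge\operatorname{polylog}n$. Without outliers, $\tilde O(nd)$ time was achieved in [DSS24]. We know of no earlier $\tilde O(nd)$-time construction with outliers.

For a single triple, the lower bound of [HLW26] leaves no room for a polynomial gain in size. We have not optimized our logarithmic factors, and we do not know whether the factor $\log m$ in Part 1 is needed.

### 1.2 Technical Overview

Our algorithm works in rounds. A round pairs up some of the points and, in each pair, either deletes or doubles the lighter point, while its partner absorbs the difference. Such steps are familiar from discrepancy-based halving [CM96, Phi13] and pivotal sampling [GLS12]. Our task is to find many pairs that are safe for all $(k,m)$ at once.

**Choosing the Pairs.** Let $\rho_q(x)$ be the distance from $x$ to its $q$-th nearest *heavier* point, and consider the score $w(x)\rho_q(x)^z$. This score involves neither $k$ nor $m$. Yet for every $k$, $m$ and $g$, all but $m+g+kq$ points have score at most $O(1/g)$ times the optimal robust cost (Lemma 3.3). Only logarithmically many values of $q$ matter. We can therefore set aside the top scorers for all of them and still pair up a constant fraction of the points. Polylogarithmic estimates of the scores suffice, and these can be computed quickly.

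**Handling Different Scales.** The usual analyses divide clusters into rings and treat the innermost and outermost parts separately. That division depends on $k$ and $m$, so our algorithm cannot use it. Instead, a low score certifies a small ball containing $q$ heavier points. A greedy packing of these balls, used only in the analysis, yields *anchors* that serve pairs of all scales together (Lemma 3.9).

**Handling Outliers.** We bound the error of a round by chaining, with versions of the nets developed in [CLSS22, CLSSS22, HLW24, HJLW26]. Three ideas in this part appear in [HLW26]: the dual formula for the robust cost, counting the clusters that lose half their weight, and using a $1+\epsilon$ slack to pay for a chaining bound localized by support size. We adapt them to weighted pairs and prove everything we need from them.

### 1.3 Other Related Work

**Simultaneous Guarantees.** Mettu and Plaxton [MP03] order the points so that every prefix is an approximate $k$-median *solution*. Our chain gives an ordering whose prefixes, suitably weighted, are *coresets*. For fixed $k$, simultaneous coresets are known for a range of exponents $z$ [BLL18] and for ordered weighted objectives [BJKW19].

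**Robust Clustering and Coresets.** Neighborhood counts and nearest-neighbor distances have been used to remove outliers in approximation algorithms [IMMSZ20, JZ26]. Tight coreset bounds for $m=0$ appear in [CLSS22, HLW24, HHLX26]. Under further assumptions, the dependence on $m$ can be removed [FHY25].

## 2 Preliminaries

Logarithms are in base two. Constants may depend on $z$, and $N_0$ is a sufficiently large constant. We use the unit-cost real RAM customary for quadtrees [Har11, Chapter 2]. It provides floors, logarithms, powers, and the position of the first binary digit in which two numbers differ.

We will use the following consequence of (1). For $\ell\in\{1,2\}$ and reals $a,b\ge1$,
$$\Phi_\ell(ak,m,\epsilon/b)\le a^2b^{z+2}\,\Phi_\ell(k,m,\epsilon).\tag{2}$$

**Weighted Cost Functions.** For a finite weighted set $(Y,w)$, a function $\phi:Y\to\mathbb R_{\ge0}$ and a real $0\le t\le w(Y)$, let
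$$R_t(w,\phi):=\min\Big\{\sum_v(w(v)-o(v))\,\phi(v)\ :\ 0\le o\le w,\ \sum_vo(v)=t\Big\}.$$
We call $o$ a *removal*. Define $\operatorname{cost}^{(t)}(Y,C):=R_t(w,\operatorname{dist}(\cdot,C)^z)$. Center sets may contain repetitions. All weighted sets built by our algorithm have positive integer weights.

**Definition 2.1 (Coreset).** Let $k\ge1$ and $m\ge0$ be integers and let $\epsilon\in(0,1)$. A weighted subset $S$ of $Y$ is a *$(k,m,\epsilon)$-coreset* of $Y$ if $\operatorname{cost}^{(t)}(S,C)\in(1\pm\epsilon)\operatorname{cost}^{(t)}(Y,C)$ for every set $C\subset\mathbb R^d$ of $k$ centers and every real $t\in[0,m]$.

**Fact 2.2.** *Let $\Gamma_w(\tau):=\sum_vw(v)\min\{\phi(v),\tau\}-t\tau$.*

1. *For every optimal removal $o$ and every $\tau\ge0$, we have $\Gamma_w(\tau)\le R_t(w,\phi)-\sum_vo(v)(\tau-\phi(v))^+$. Moreover, $\Gamma_w(\tau)=R_t(w,\phi)$ for some $\tau$ that is a value of $\phi$.*
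2. *If $\phi\le a\psi+\xi$ pointwise, with $a,\psi,\xi\ge0$, then $R_t(w,\phi)\le aR_t(w,\psi)+\sum_vw(v)\xi(v)$.*

*Proof.* The identity $\Gamma_w(\tau)=\sum(w-o)\min\{\phi,\tau\}-\sum o\,(\tau-\phi)^+$ gives the inequality in item 1. An optimal removal takes the largest values first. So there is a value $\tau$ of $\phi$ with $o=w$ on $\{\phi>\tau\}$ and $o=0$ on $\{\phi<\tau\}$, and this $\tau$ gives equality. For item 2, use the removal that is optimal for $\psi$. ∎

The next lemma is a standard covering bound, proved by the perceptron argument.

**Lemma 2.3.** *Let $v_1,\dots,v_N\in\mathbb R^d$ and $\gamma\in(0,1]$. The unit sphere can be partitioned into at most $(2N+1)^{4/\gamma^2}$ classes such that $|\langle v_i,\omega-\omega'\rangle|\le\gamma\|v_i\|$ for all $i$ and all $\omega,\omega'$ in the same class.*

*Proof.* We may assume that the $v_i$ are unit vectors. Given $\omega$, start from $p=0$. While $|\langle v_i,\omega-p\rangle|>\gamma/2$ for some $i$, add $\pm\gamma v_i/2$ to $p$, with the sign of this inner product. Each step lowers $\|\omega-p\|^2$ by at least $\gamma^2/4$, so there are at most $4/\gamma^2$ steps. Classify $\omega$ by the final $p$. ∎

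## 3 Universal Coresets for $(k,z,m)$-Robust Clustering

We state the main theorem, introduce its ingredients in Section 3.1, and prove it in Section 3.2.

**Theorem 3.1.** *For every $z\ge1$ there are constants $c,N_0$ and two randomized algorithms with the following guarantees. On a set $X\subset\mathbb R^d$ of $n$ points, each runs in worst-case time $O(nd+n\log^{O(1)}n)$.*

1. *The first receives only $X$. It outputs weighted sets $X=S_0\supset S_1\supset\dots\supset S_J$ with $|S_j|/2\le|S_{j+1}|\le0.95|S_j|$ and $|S_J|<N_0$. For every $N_1\ge N_0$, with probability at least $1-N_1^{-2}$, every $S_j$ of size $N\ge N_1$ is a $(k,m,\epsilon)$-coreset of $X$ for all triples satisfying*
$$N\ge5m+\Phi_1\log^cN\qquad\text{or}\qquad N\ge13\,m\log N+\Phi_2\log^cN.\tag{3}$$
2. *The second also receives $k,m,\epsilon$, where $m\le n$. It outputs a weighted subset of size at most $m+O(\Phi\log^c(m+\Phi+1))$, which is a $(k,m,\epsilon)$-coreset of $X$ with probability at least $0.9$.*

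**Remark 3.2.** Consecutive sizes in the chain differ by a factor of at most two. Hence every triple is served by a member of the chain whose size is within the bound of Theorem 1.1. Distinguishing $m\le\Phi^2$ from $m>\Phi^2$ shows that the size in Part 2 is at most $(1+o(1))m+\Phi\operatorname{polylog}(2k/\epsilon)$. So the $\log m$ factors in that bound cost nothing in comparison with [HLW26].

### 3.1 Heavier Neighbors and Admissible Matchings

Let $(Y,w)$ consist of $N\ge N_0$ distinct points with positive integer weights. Sort $Y$ by nonincreasing weight, breaking ties arbitrarily, and write $y\prec x$ if $y$ comes before $x$. Let $\rho_q(x)$ be the $q$-th smallest of the distances $\|x-y\|$ with $y\prec x$. For the first $q$ points, set $\rho_q(x):=\infty$.

**Lemma 3.3 (Few points have a large score).** *Let $C$ be a set of $k$ centers, let $m\le N$ be an integer, and let $g>0$. All but at most $m+g+kq$ points $x\in Y$ satisfy*
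$$w(x)\rho_q(x)^z\le2^z\operatorname{cost}^{(m)}(Y,C)/g.$$

*Proof.* Put $\vartheta:=\operatorname{cost}^{(m)}(Y,C)/g$. Since the weights are integers, some optimal removal touches at most $m$ points. At most $g$ untouched points have $w(x)\operatorname{dist}(x,C)^z>\vartheta$. Call the other untouched points *good*, and assign each to its nearest center. For each center, discard the first $q$ good points assigned to it.

A remaining good point $x$ has $q$ good predecessors $y$ with the same center. Since $w(y)\ge w(x)$, these points and $x$ all lie within $(\vartheta/w(x))^{1/z}$ of that center. Hence $\rho_q(x)\le2(\vartheta/w(x))^{1/z}$. ∎

The next two lemmas, proved in the appendices, let us estimate $\rho_q$. Call a map $F:Y\to\mathbb R^h$ with $h=O(\log N)$ a *valid embedding* if, for all $x,y\in Y$,
$$\|x-y\|\le\|F(x)-F(y)\|_\infty\le\log^{O(1)}N\cdot\|x-y\|.$$

**Lemma 3.4 (Embedding).** *In $O(Nd+N\log^{O(1)}N)$ time, one can compute a map that is a valid embedding with probability at least $1-N^{-3}$.*

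**Lemma 3.5 (Estimates).** *Given $F$, in $N\log^{O(1)}N$ time one can compute numbers $\hat\rho_q(x)$ for all $x\in Y$ and all powers of two $q\le N$, and a parent $\operatorname{par}(x)\prec x$ for every point but the first. The number $\hat\rho_q(x)$ is infinite exactly when $\rho_q(x)$ is. If $F$ is valid, then with probability at least $1-N^{-3}$, for all such $x$ and $q$,*
$$\rho_q(x)\le\hat\rho_q(x)\le\Lambda\rho_q(x)\quad\text{and}\quad\|x-\operatorname{par}(x)\|\le\hat\rho_q(x),\qquad\text{where }\Lambda=\log^{O(1)}N.\tag{4}$$

**Definition 3.6 (Admissible matching).** For $\theta>0$, let $r_x:=(\theta/w(x))^{1/z}$. A set $\mathcal P$ of disjoint pairs $e=(x_e,y_e)$ of points of $Y$ is *$(q,\theta)$-admissible* if every pair satisfies
$$y_e\prec x_e,\qquad\|x_e-y_e\|\le2r_{x_e},\qquad\rho_q(x_e)\le r_{x_e}.$$
For signs $\sigma\in\{\pm1\}^{\mathcal P}$, the weighted set $Y^\sigma$ has weights
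$$w'(x_e):=(1+\sigma_e)\,w(x_e),\qquad w'(y_e):=w(y_e)-\sigma_e\,w(x_e).$$
Other weights are unchanged, and points of weight zero are deleted.

The set $Y^\sigma$ again has positive integer weights, and its total weight equals that of $Y$.

### 3.2 Proof of Theorem 3.1

**Coreset Construction Algorithm.** Both algorithms repeat the round below. Its parameters are integer *quotas* $f_q\le N$, one for each power of two $q\le N$. Each quota is either $0$ or at least $q$, and some quota is positive.

> **Algorithm 1: One round on $(Y,w)$ with quotas $(f_q)$**
>
> 1. Sort $Y$ by weight, and compute $\hat\rho_q$ and $\operatorname{par}$ by Lemma 3.5.
> 2. For each $q$, mark the $f_q$ points with the largest *$q$-score* $w(x)\hat\rho_q(x)^z$. Call the unmarked points *free*.
> 3. For each free $x$, form a pair $(x,y)$, where $y$ is the last free point before $x$ with the same parent. If there is none, take $y=\operatorname{par}(x)$.
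> 4. Greedily select a maximal set $\mathcal P$ of disjoint pairs among these.
> 5. Draw $\sigma\in\{\pm1\}^{\mathcal P}$ uniformly, and negate it if fewer than half of its entries are $-1$.
> 6. Return $Y^\sigma$.

The first point is always marked, so every free point has a parent. Step 3 forms one pair for each free point. A point lies in at most three of these pairs: its own, that of its first free child, and that of its next free sibling. Hence $\mathcal P$ contains at least a fifth of them.

A selected pair loses at most one point, and it loses one whenever $\sigma_e=-1$. Therefore
$$\tfrac1{10}\cdot\#\{\text{free points}\}\ \le\ |Y|-|Y^\sigma|\ \le\ \tfrac12|Y|.\tag{5}$$

**Error Analysis.** The key lemma bounds the error caused by an admissible matching. Let $\eta_0\le1/64$ be a sufficiently small constant.

**Lemma 3.7 (Random transfers).** *Let $\mathcal P$ be $(q,\theta)$-admissible. Let $k\ge1$, $0\le m\le N$ and $s$ be integers with $\max\{|\mathcal P|,kq\}\le s\le N$, and let $0<\eta\le\eta_0$. Suppose that*
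$$s\ge\min\{\Phi_1(k,m,\eta),\ \Phi_2(s/q,m,\eta)\}\cdot\log^6N.\tag{6}$$
*For uniform $\sigma$, with probability at least $1-N^{-10}$, all sets $C$ of $k$ centers and all $t\in[0,m]$ satisfy*
$$\big|\operatorname{cost}^{(t)}(Y^\sigma,C)-\operatorname{cost}^{(t)}(Y,C)\big|\le O(\eta)\big(\operatorname{cost}^{(t)}(Y,C)+s\theta\big).$$

We prove it in Section 3.3. The matching of Algorithm 1 is admissible for many values of $q$ at once, which gives the following guarantee.

**Lemma 3.8 (One round).** *There is a constant $c_0$ with the following property. Assume (4). With probability at least $1-N^{-3}$, the output of Algorithm 1 is a $(k,m,\epsilon)$-coreset of $Y$ for every triple that meets the conditions below, for some integer $s\le N$ and some power of two $q$. Here $g:=s/(13\log N)$.*

- *At most $s$ points are free, $kq\le g$, and $f_q\ge m+2g$.*
- *Either (i) $g\ge\Phi_1\log^{c_0}N$, or (ii) $g\ge\Phi_2\log^{c_0}N$ and $kq>g/2$.*

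*Proof.* We may assume that some point is free. For $q$ with $f_q>0$, let $\theta_q\in(0,\infty)$ be the largest $q$-score of a free point. It does not depend on $\sigma$.

We first check that $\mathcal P$ is $(q,\theta_q)$-admissible. Every free $x$ has $\hat\rho_q(x)\le r_x$, so (4) gives $\rho_q(x)\le r_x$ and $\|x-\operatorname{par}(x)\|\le r_x$. If $x$ is paired with a free sibling $y\prec x$, then $\|x-y\|\le r_x+r_y\le2r_x$.

Apply Lemma 3.7 with $\theta=\theta_q$ to all tuples $(q,k,m,s,\eta)$ that satisfy its hypotheses and in which $1/\eta$ is a power of two. Condition (6) forces $\eta\ge1/N$, so there are at most $N^6$ tuples. The negation in Step 5 at most doubles the probability of any event. Hence all these applications succeed with probability at least $1-N^{-3}$.

Now fix a triple as in the statement, a set $C$ of $k$ centers, and $t\le m$. By Lemma 3.3 and (4), at most $m+2g\le f_q$ points have $q$-score above $(2\Lambda)^z\operatorname{cost}^{(m)}(Y,C)/g$. All of them are marked, so
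$$s\theta_q\le13(2\Lambda)^z\log N\cdot\operatorname{cost}^{(t)}(Y,C).$$
Thus, for a suitable $\eta=\epsilon/\log^{O(1)}N$ with $1/\eta$ a power of two, the error in Lemma 3.7 is at most $\epsilon\operatorname{cost}^{(t)}(Y,C)$.

It remains to verify (6) for this $\eta$. In case (ii) we have $k\le s/q\le26k\log N$. So in both cases (6) follows from (2), if $c_0$ is large enough. ∎

*Proof of Theorem 3.1.* Set $c:=c_0+2$. Let $m_0:=0$ in Part 1 and $m_0:=m$ in Part 2. Start from $S_0=X$ with unit weights. In round $i$, write
$$N:=|S_i|,\qquad s_i:=N-m_0,\qquad g:=\frac{s_i}{13\log N},$$
and obtain $S_{i+1}$ by Algorithm 1 with the following quotas.

- *Part 1.* Take $f_1=\lfloor N/4\rfloor$, and $f_q=\lfloor N/(4\log N)\rfloor$ for $2\le q\le N/(4\log N)$. Stop when $N<N_0$.
- *Part 2.* Take $f_q=m+\lfloor s_i/2\rfloor$ for the largest power of two $q\le g/k$. Stop when $s_i<s_*$, where $s_*$ is the least integer with $s_*\ge N_0$ and $s_*\ge\Phi\log^c(m+s_*)$.

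All other quotas are zero. The embedding of Lemma 3.4 is drawn in the first round. It is redrawn whenever the number of points has halved since the last draw.

*Size and time.* In each round, between $s_i/2$ and $s_i$ points are free. By (5), $s_{i+1}\le0.95s_i$. Together with $s_*=O(\Phi\log^c(m+\Phi+1))$, this gives the stated sizes. The sets that get embedded have total size at most $2n$. All other work takes $n\log^{O(1)}n$ time over the $O(\log n)$ rounds.

*Probability.* Given the past, the applications of Lemmas 3.4, 3.5 and 3.8 in round $i$ fail with probability at most $3N^{-3}\le3s_i^{-3}$. The $s_i$ decrease geometrically. Hence, for any $N_1\ge N_0$, all rounds with $s_i\ge N_1$ succeed with probability at least $1-N_1^{-2}$. Assume this event, taking $N_1=s_*$ in Part 2.

*Accuracy.* In Part 1, fix $S_j$ with $|S_j|\ge N_1$ and a triple satisfying the $\ell$-th inequality in (3), and put $s_*:=|S_j|$. In Part 2, let $S_j$ be the output and choose $\ell$ with $\Phi=\Phi_\ell$. In both parts,
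$$s_*\ge\Phi_\ell\log^c(m_0+s_*),\qquad\text{and}\qquad s_i\ge s_*\ \text{ for all }i<j.$$

For $i<j$, let $\epsilon_i:=\gamma\epsilon\,(s_*/s_i)^{1/(2z+4)}$, where the constant $\gamma\le1$ is small enough that $\sum_{i<j}\epsilon_i\le\epsilon/2$. The function $y\mapsto\sqrt y/\log^c(m_0+y)$ is increasing for $y\ge N_0$. So in round $i$, inequality (2) gives
$$\Phi_\ell(k,m,\epsilon_i)\le\gamma^{-z-2}\frac{\sqrt{s_is_*}}{\log^c(m_0+s_*)}\le\gamma^{-z-2}\frac{s_i}{\log^cN}\le\frac g{\log^{c_0}N}.$$
In particular $g\ge k$. To apply Lemma 3.8 with $s=s_i$ and accuracy $\epsilon_i$, it remains to choose $q$ with $f_q\ge m+2g$.

- In Part 1 with $\ell=1$, take $q=1$. Then $m\le N/5$ and $f_1\ge N/5+2g$.
- In Part 1 with $\ell=2$, take the largest power of two $q\le g/k$. Then $m\le s_*/(13\log s_*)\le g$ and $f_q\ge3g$.
- In Part 2, take the $q$ used by the algorithm, and note that $\lfloor s_i/2\rfloor\ge2g$.

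Hence $S_{i+1}$ is a $(k,m,\epsilon_i)$-coreset of $S_i$ for every $i<j$. Since $\sum\epsilon_i\le\epsilon/2$, the set $S_j$ is a $(k,m,\epsilon)$-coreset of $X$. ∎

### 3.3 Proof of Lemma 3.7: Error Analysis of Random Transfers

Write $u_e:=w(x_e)$ and $r_e:=r_{x_e}$, so that $u_er_e^z=\theta$. Recall that (6) implies $\eta\ge1/N$.

**Levels.** For a center $c$, let $\hat c$ be a nearest point of $Y$. For $x\in Y$, put
$$\tilde d(x,C):=\min_{c\in C}\big(\|x-\hat c\|+\|\hat c-c\|\big).$$
Since $\|\hat c-c\|\le\|x-c\|$, we have $\operatorname{dist}(x,C)\le\tilde d(x,C)\le3\operatorname{dist}(x,C)$.

The *level* of a pair $e$ is the least power of two $D\ge64$ with $\tilde d(x_e,C)\le Dr_e$. Let $E_D(C)$ be the set of pairs of level $D$. If $e\in E_D(C)$, then every $v$ with $\|v-x_e\|\le3r_e$ satisfies
$$\operatorname{dist}(v,C)\le2Dr_e,\qquad\text{and, if }D>64,\qquad\operatorname{dist}(v,C)\ge Dr_e/6-3r_e\ge Dr_e/8.\tag{7}$$
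Pairs of level above $1/\eta$ are called *far*. There are at most $\log N$ other levels.

For fixed $D$, the set $E_D(C)$ takes only $N^{O(k)}$ values. Indeed, it is determined by two pieces of information for each $c\in C$. One is the point $\hat c$. The other is the position of $\|\hat c-c\|$ among the at most $N$ numbers $D'r_e-\|x_e-\hat c\|$, where $e\in\mathcal P$ and $D'\in\{D/2,D\}$.

**Anchors.** Scan the points $x_e$ in the order $\prec$, so that their radii are nondecreasing. Declare $x_e$ an *anchor* if the closed ball $\operatorname{Ball}(x_e,r_e)$ is disjoint from the balls of all earlier anchors. Each pair $e$ can then be assigned an anchor $a(e)$ with
$$r_{a(e)}\le r_e,\qquad\|x_e-a(e)\|\le2r_e.\tag{8}$$
For $E\subseteq\mathcal P$, let $\kappa(E)$ be the number of distinct anchors $a(e)$ with $e\in E$.

**Lemma 3.9.** *For all $C$, all $t\le m$ and all $D>64$,*
$$\kappa(E_D(C))\le\frac{2\cdot8^z\operatorname{cost}^{(t)}(Y,C)}{q\theta D^z}+\beta,\qquad\text{where }\beta:=\lfloor2m/q\rfloor .$$

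*Proof.* The balls of the anchors are disjoint. Since $\rho_q(a)\le r_a$, the ball of an anchor $a$ has weight at least $q\,w(a)\ge q$. So under an optimal removal, at most $\beta$ balls lose half of their weight or more.

Consider any other anchor $a=a(e)$ with $e\in E_D(C)$. By (8), its ball lies within $3r_e$ of $x_e$. By (7), the ball is at distance at least $Dr_e/8\ge Dr_a/8$ from $C$. It therefore contributes at least $\frac12q\,w(a)(Dr_a/8)^z=\frac12q\theta(D/8)^z$ to the cost. ∎

**Nets.** Fix a level $D\le1/\eta$ and a nonempty $E\subseteq\mathcal P$. Let $\mathcal C(D,E)$ be the family of sets $C$ of $k$ centers with $E_D(C)=E$, and put
$$H:=k\min\{D^2,\kappa(E)\}.$$
Call $C$ and $C'$ *$\delta$-close* if $|\operatorname{dist}(v,C)-\operatorname{dist}(v,C')|\le\delta r_e$ for both endpoints $v$ of every $e\in E$.

**Lemma 3.10.** *For $\delta\in[1/N,1]$, the family $\mathcal C(D,E)$ can be partitioned into $\exp(O(H\delta^{-2}\log N))$ classes of pairwise $\delta$-close center sets.*

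*Proof.* Given a base point $b\in Y$, write a center as $c=b+\ell\omega$ with $\ell\ge0$ and $\|\omega\|=1$. Its *$(b,\gamma)$-signature* has two parts.

- The class of $\omega$ in Lemma 2.3, applied to the vectors $v-b$ for $v\in Y$.
- The position of $\ell$ among the multiples of $\delta r_e/4$ in $[0,4Dr_e]$, taken over all $e\in E$.

There are $N^{O(1)}$ such multiples, so the number of signatures is $\exp(O(\gamma^{-2}\log N))$.

Let $c=b+\ell\omega$ and $c'=b+\ell'\omega'$ have the same signature, and let $v$ be an endpoint of $e\in E$. We claim that if $\ell\le\min\{3Dr_e,\,2\|v-c\|\}$, then
$$\|v-c'\|\le\|v-c\|+\delta r_e/4+4\gamma\|v-b\|.\tag{9}$$
To see this, put $c'':=b+\ell\omega'$. Then $\|c'-c''\|=|\ell-\ell'|\le\delta r_e/4$, and
$$\big|\|v-c''\|^2-\|v-c\|^2\big|=2\ell\,|\langle v-b,\omega-\omega'\rangle|\le2\ell\gamma\|v-b\|.$$
If $\ell>0$, divide by $\|v-c''\|+\|v-c\|\ge\ell/2$. If $\ell=0$, then $c''=c$. In both cases (9) follows.

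We now describe two partitions, treating center sets as $k$-tuples. In each, $v$ is an endpoint of $e\in E$, and $c$ is its nearest center in $C$.

*First partition.* For each center $c$, record $b=\hat c$ and the $(b,\delta/(32D))$-signature of $c$. This gives $\exp(O(kD^2\delta^{-2}\log N))$ classes. By (7), we have $\ell\le\|v-c\|\le2Dr_e$, and hence $\|v-b\|\le4Dr_e$.

*Second partition, for $D>64$.* For each center and each of the $\kappa(E)$ anchors $b$, record the $(b,\delta/32)$-signature. This gives $\exp(O(k\kappa(E)\delta^{-2}\log N))$ classes. Take $b=a(e)$, so that $\|v-b\|\le4r_e$. By (7), we have $16r_e\le\|v-c\|\le2Dr_e$. Thus $\ell\le\|v-c\|+4r_e$ meets the hypothesis of (9).

In either partition, (9) gives $\operatorname{dist}(v,C')\le\operatorname{dist}(v,C)+\delta r_e$ for every $C'$ in the class of $C$. The reverse inequality follows by symmetry. For $D>64$, use the smaller partition. For $D=64$, the first suffices because $H\ge k$. ∎

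**Rounded Costs.** Let $\mathcal G$ consist of $0$ and the integer powers of $1+\eta$. Let $\lceil a\rceil_{\mathcal G}$ be the least element of $\mathcal G$ that is at least $a$. Apply Lemma 3.10 with $\delta=\eta D$, and let $\mathcal N(D,E)$ contain one member of each class.

For $C'\in\mathcal N(D,E)$, an endpoint $v$ of $e\in E$, and $\tau\in\mathcal G$, define
$$\phi_{C'}(v):=\big\lceil\operatorname{dist}(v,C')^z+\eta r_e^z\big\rceil_{\mathcal G},$$
$$V(C',\tau)_e:=u_e\big(\min\{\phi_{C'}(x_e),\tau\}-\min\{\phi_{C'}(y_e),\tau\}\big).$$
The entries of $V(C',\tau)$ outside $E$ are zero.

By (7), changing a distance by $O(\delta r_e)$ changes its $z$-th power by $O(\delta D^{z-1}r_e^z)$. Rounding changes a value by $O(\eta D^zr_e^z)$. Since $\eta D\le1$, we obtain
$$\|V(C',\tau)\|_\infty=O(D^{z-1}\theta),\qquad\|V(C',\tau)-V(C'',\tau)\|_\infty=O(\delta D^{z-1}\theta),\tag{10}$$
where the second bound holds whenever $C',C''\in\mathcal N(D,E)$ are $\delta$-close and $\delta\ge\eta D$.

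**Lemma 3.11.** *With probability at least $1-N^{-10}$, the following holds for all levels $D\le1/\eta$, all nonempty $E$, all $C'\in\mathcal N(D,E)$ and all $\tau\in\mathcal G$. If $V(C',\tau)$ has $\mu$ nonzero entries, then*
$$|\langle\sigma,V(C',\tau)\rangle|\le O(\log^{3/2}N)\cdot\theta D^{z-1}\sqrt{\mu H}.$$

*Proof.* Fix $D,E,\tau,\mu$. Let $\mathcal N'$ consist of those $C'\in\mathcal N(D,E)$ for which $V(C',\tau)$ has exactly $\mu$ nonzero entries. Let $L\le\log N$ be the least positive integer with $2^{-L}\le\eta D$.

For $1\le j<L$, restrict the partition of Lemma 3.10 with $\delta=2^{-j}$ to $\mathcal N'$, and choose a representative *from $\mathcal N'$* in each nonempty class. For $C'\in\mathcal N'$, let $V_j$ be the vector of its representative at scale $j$. Also put $V_0:=0$ and $V_L:=V(C',\tau)$.

Each increment $V_j-V_{j-1}$ has at most $2\mu$ nonzero entries. By (10), its Euclidean norm is $O(2^{-j}D^{z-1}\theta\sqrt\mu)$. As $C'$ varies, it takes $\exp(O(4^jH\log N))$ values. For $j=L$, this count uses the size of $\mathcal N(D,E)$.

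Recall that $H\ge k$. For any constant $A$, Hoeffding's inequality and a union bound show that, with probability at least $1-N^{-Ak}$, all increments satisfy
$$|\langle\sigma,V_j-V_{j-1}\rangle|=O\big(\theta D^{z-1}\sqrt{\mu H\log N}\big).$$
Summing over $j$ gives the claimed bound.

It remains to take a union bound over $(D,E,\tau,\mu)$. Every value of $\phi_{C'}$ on a pair $e$ lies in the interval $[\eta r_e^z,\ 4(2r_e/\eta)^z]$, which contains $N^{O(1)}$ elements of $\mathcal G$. Thresholds in the same component of the complement of these intervals give identical vectors. So only $N^{O(1)}$ thresholds need be considered, and there are $N^{O(k)}$ tuples in total. Choosing $A$ large enough completes the proof. ∎

*Proof of Lemma 3.7.* Assume the event of Lemma 3.11. Fix $C$ and $t\in[0,m]$, and put
$$U:=\operatorname{cost}^{(t)}(Y,C)+s\theta.$$
Split each $y_e$ into two copies, of weights $u_e$ and $w(y_e)-u_e$, and regard only the first copy as an endpoint of $e$. This changes no cost. The endpoints of $e$ now have weights $(u_e,u_e)$ under $w$. Under the weights $w'$ of $Y^\sigma$, they have weights $(2u_e,0)$ or $(0,2u_e)$.

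*Step 1: Passing to rounded costs.* For $D\le1/\eta$ with $E_D(C)\ne\emptyset$, let $C_D\in\mathcal N(D,E_D(C))$ be the representative of $C$. Define a function $\phi$ with values in $\mathcal G$ as follows.

- On the endpoints of pairs of level $D\le1/\eta$, let $\phi=\phi_{C_D}$.
- On both endpoints of a far pair $e$, let $\phi=\lceil\operatorname{dist}(x_e,C)^z\rceil_{\mathcal G}$.
- On every other point $v$, let $\phi(v)=\lceil\operatorname{dist}(v,C)^z\rceil_{\mathcal G}$.

In the first case, $\phi(v)$ differs from $\operatorname{dist}(v,C)^z$ by $O(\eta D^zr_e^z)$. By (7), this is $O(\eta)(\operatorname{dist}(v,C)^z+r_e^z)$. In the second case, (7) gives $\|x_e-y_e\|\le16\eta\operatorname{dist}(x_e,C)$, so the relative error is $O(\eta)$. In the third case, the relative error is at most $\eta$.

Under both $w$ and $w'$, the terms $r_e^z$ have weighted sum at most $2s\theta$. Let $R:=R_t(w,\phi)$ and $R':=R_t(w',\phi)$. Applying Fact 2.2(2) in both directions gives
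$$\begin{aligned}R&=(1\pm O(\eta))\operatorname{cost}^{(t)}(Y,C)\pm O(\eta s\theta),\\ R'&=(1\pm O(\eta))\operatorname{cost}^{(t)}(Y^\sigma,C)\pm O(\eta s\theta).\end{aligned}\tag{11}$$

*Step 2: The error at a threshold.* For $\tau\in\mathcal G$, let $I(\tau):=\sum_{v:\,\phi(v)<\tau}w(v)\phi(v)$. We claim that
$$|\Gamma_{w'}(\tau)-\Gamma_w(\tau)|\le\eta\,(U+I(\tau)).\tag{12}$$
Far pairs contribute nothing to the difference. So it equals $\sum_DZ_D$, where $Z_D:=\langle\sigma,V(C_D,\tau)\rangle$.

Put $\lambda:=(U+I(\tau))/\theta\ge s$. At level $D$, the parameters of Lemma 3.11 satisfy
$$\mu=O(\lambda/D^z),\qquad H=O\big(k\min\{D^2,\ \lambda/(qD^z)+\beta\}\big).$$
For $D=64$, these bounds follow from $\mu\le s\le\lambda$ and $q\le\lambda$. For $D>64$, the bound on $H$ follows from Lemma 3.9. For the bound on $\mu$, note that a pair with a nonzero entry has an endpoint with $\phi<\tau$. By (7) for $C_D$, this endpoint contributes at least $\theta(D/8)^z$ to $I(\tau)$.

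Lemma 3.11 and $\lambda\ge s$ now give
$$\Big(\frac{Z_D}{\lambda\theta}\Big)^2\le O(\log^3N)\cdot\Xi,\qquad\text{where}\quad\Xi:=\frac ks\min\Big\{D^z,\ \frac K{D^2}+D^{z-2}\beta\Big\},\quad K:=\frac sq.$$
We show that $\Xi\le\eta^2/\log^6N$. If (6) holds with $\Phi_1$, this is immediate from $D\le1/\eta$.

Otherwise, $q\ge(K^{z/(z+2)}\eta^{-2}+M)\log^6N$, where $M=M(m,\eta)$. Since $k/s\le1/q$,
$$q\,\Xi\le\min\{D^z,\ K/D^2\}+\min\{D^z,\ D^{z-2}\beta\}.$$
A minimum is at most any weighted geometric mean, so the first term is at most $K^{z/(z+2)}$. It suffices to bound the second term by $\eta^2M$. This is trivial if $\beta=0$. If $\beta>0$, then $2m\ge q>2M$, so $M<m$ and $\beta\le m/M$. There are two cases.

- For $z\le2$, the second term is at most $(D^z)^{1-z/2}(D^{z-2}\beta)^{z/2}=\beta^{z/2}\le(m/M)^{z/2}=\eta^2M$.
- For $z>2$, the inequality $M<m$ means that $M^2=m\eta^{-z}$. The second term is then at most $\eta^{2-z}m/M=\eta^2M$.

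Thus $|Z_D|=O(\eta\lambda\theta/\log^{3/2}N)$. Summing over at most $\log N$ levels proves (12) for $N\ge N_0$.

*Step 3: Optimizing the threshold.* Both $\tau$ and the values of $\phi$ lie in $\mathcal G$. So $\phi(v)<\tau$ implies $\tau-\phi(v)\ge\eta\phi(v)$. Let $o$ be an optimal removal for $R$. By Fact 2.2(1),
$$\Gamma_w(\tau)\le R-\eta\sum_{v:\,\phi(v)<\tau}o(v)\phi(v)\le R-\eta\,(I(\tau)-R).\tag{13}$$

Choose $\tau\in\mathcal G$ with $\Gamma_{w'}(\tau)=R'$. When we combine (12) and (13), the terms $\eta I(\tau)$ cancel, and we get $R'\le(1+\eta)R+\eta U$.

Next choose $\tau\in\mathcal G$ with $\Gamma_w(\tau)=R$. Then (13) forces $I(\tau)\le R$, and (12) gives $R'\ge\Gamma_{w'}(\tau)\ge(1-\eta)R-\eta U$.

Together with (11), these two bounds prove the lemma. ∎

## 4 Lower Bounds

By [HLW26, Theorem 1.3], for all $k\ge1$, $m\ge0$ and $\epsilon\le\epsilon_0(z)$, some Euclidean dataset has no $(k,m,\epsilon)$-coreset smaller than $\Omega(m)+\tilde\Omega(\Phi)$. Hence both parts of Theorem 3.1 have optimal worst-case size up to logarithmic factors.

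For the running time, we spell out a folklore argument that is also noted in [DSS24].

**Proposition 4.1.** *Suppose that an algorithm outputs the indices and weights of at most $n/2$ input points, and that on every input these form a $(k,m,\epsilon)$-coreset with probability at least $0.9$. Then it reads more than $nd/10$ coordinates in the worst case.*

*Proof.* Suppose that it never reads more than $nd/10$ coordinates. Fix a dataset $X$, and obtain $X'$ by adding a huge number to a uniformly random coordinate of a uniformly random point. Run the algorithm on both datasets with the same random bits.

On $X$, it reads that coordinate with probability at most $0.1$, and it outputs that point with probability at most $0.5$. So with probability at least $0.2$, both runs succeed and return the same weighted point set. This is impossible. With no outliers and all centers at the origin, the costs of $X$ and $X'$ differ by a factor larger than $(1+\epsilon)/(1-\epsilon)$. ∎

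## Appendix A. Proof of Lemma 3.4: A Linear-Time Embedding

A standard Johnson–Lindenstrauss map would prove the lemma with time $O(Nd\log N)$. To remove the logarithm, we use Spielman's recursive code [Spi96] over the reals, in the spirit of [GLR07, IKOS08]. We need the following result.

**Theorem A.1 ([CRVW02]).** *There are constants $\Delta\ge4$, $\gamma>0$ and $b_0\ge1$ with the following property. For every power of two $b\ge b_0$, one can construct in $\operatorname{poly}(b)$ time a bipartite multigraph with $b$ left vertices of degree $\Delta$ and $b/2$ right vertices, in which every set $S$ of at most $\gamma b$ left vertices has at least $0.9\Delta|S|$ neighbors.*

Decrease $\gamma$ so that $\gamma b_0<1$, and let $A_b$ be the $(b/2)\times b$ adjacency matrix. Every set $S$ with $|S|\le\gamma b$ has two standard properties.

**(a)** At least $0.8\Delta|S|$ right vertices receive exactly one edge from $S$. This follows by counting edges. We call these vertices the *unique neighbors* of $S$.

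**(b)** Every $x$ supported on $S$ satisfies $\|A_bx\|_1\ge0.8\Delta\|x\|_1$ [BGIKS08]. To see this, list the edges leaving $S$ vertex by vertex, in order of decreasing $|x_i|$. Among the edges of the first $j$ vertices, at most $0.1\Delta j$ hit a right vertex that was already hit. So such edges carry at most $0.1\Delta\|x\|_1$ of the total $\Delta\|x\|_1$, and the triangle inequality gives the bound.

**The Code.** For powers of two $b$, define a linear map $G_b:\mathbb R^b\to\mathbb R^{4b}$. For $b\le b_0$, let $G_bx:=(x,x,x,x)$. Otherwise, let
$$G_bx:=(x,\ u,\ A_{2b}u),\qquad\text{where }u:=G_{b/2}A_bx\in\mathbb R^{2b}.$$
By induction, $G_bx$ can be computed in $O(b)$ time, and $\|G_bx\|_1\le b^{O(1)}\|x\|_1$ for $b\ge2$.

**Claim.** *If deleting at most $\gamma b$ entries of $G_bx$ leaves $\ell_1$-norm $\alpha$, then $\|x\|_1\le b^2\alpha$.*

*Proof.* For $b\le b_0$, nothing is deleted. Otherwise, let $S_1$, $S_2$ and $T$ be the deleted positions in $x$, $u$ and $A_{2b}u$, respectively.

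Let $S'\subseteq S_2$ consist of the vertices that are adjacent to no unique neighbor of $S_2$ outside $T$. By (a),
$$|S'|\le0.2|S_2|+|T|/\Delta\le\gamma b/2.$$
For $i\in S_2\setminus S'$, choose an adjacent unique neighbor $j\notin T$. Then $u_i$ equals $(A_{2b}u)_j$ minus the contribution to row $j$ from positions outside $S_2$. The chosen rows are distinct. Summing over $i$ shows that $u$ has $\ell_1$-norm at most $(\Delta+1)\alpha$ outside $S'$.

The induction hypothesis now gives $\|A_bx\|_1\le(b/2)^2(\Delta+1)\alpha$. By (b), $0.8\Delta\|x_{S_1}\|_1\le\|A_bx\|_1+\Delta\alpha$. Hence
$$\|x\|_1\le\frac{\Delta+1}{0.8\Delta}\cdot\frac{b^2}4\,\alpha+2.25\,\alpha\le b^2\alpha.\qquad∎$$

Deleting the $\lfloor\gamma b\rfloor$ largest entries shows that at least $\gamma b$ entries of $G_bx$ have absolute value at least $\|x\|/(4b^3)$. Call these entries *large*.

**The Embedding.** Take a power of two $b=\Theta(\log N)$. Pad $x\in\mathbb R^d$ with zeros and cut it into blocks $x^{(i)}\in\mathbb R^b$. Define
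$$F(x):=\sum_i\Sigma_iG_bx^{(i)},$$
where the $\Sigma_i$ are diagonal matrices of independent random signs. This takes $O(d+b)$ time per point.

Fix a unit vector $x$. The entries $F(x)_j$ are independent Rademacher sums, with variances $\nu_j=\sum_i(G_bx^{(i)})_j^2\le b^{O(1)}$. Let $p_j\in[0,1]$ be the sum of $\|x^{(i)}\|^2$ over the blocks for which entry $j$ is large. Then $\sum_{j\le4b}p_j\ge\gamma b$, so at least $\gamma b/2$ indices have $p_j\ge\gamma/8$. For these indices, $\nu_j\ge\gamma/(128b^6)$.

The Paley–Zygmund inequality gives $\Pr[F(x)_j^2\ge\nu_j/4]\ge3/16$. Using independence for the lower bound and Hoeffding's inequality for the upper bound, we get
$$\Omega(b^{-3})\le\|F(x)\|_\infty\le b^{O(1)}$$
with probability $1-e^{-\Omega(b)}$. Choose $b$ so that the failure probability is at most $N^{-5}$. A union bound over the normalized differences of points of $Y$, followed by rescaling $F$, proves the lemma. ∎

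## Appendix B. Proof of Lemma 3.5: Estimating Distances to Heavier Neighbors

We use shifted quadtree orders, as in [Cha02, Har11]. Translate $F(Y)$ into $[0,W)^h$, where $W$ is a power of two. For a uniformly random shift $\xi\in[0,W)^h$, let $T(x,y)$ be the side of the smallest dyadic cube containing both $F(x)+\xi$ and $F(y)+\xi$. Set $T(x,y)=0$ if these points coincide.

Take $\lceil5\log N\rceil$ independent shifts. Let $\hat\rho_q(x)$ be the minimum, over the shifts, of the $q$-th smallest value of $T(x,y)$ with $y\prec x$. Let $\operatorname{par}(x)$ be a point attaining $\hat\rho_1(x)$.

**Correctness.** For valid $F$, we have $T(x,y)\ge\|x-y\|$. Hence $\hat\rho_q(x)\ge\rho_q(x)$, and $\|x-\operatorname{par}(x)\|\le\hat\rho_1(x)\le\hat\rho_q(x)$.

For the upper bound, fix $x$ and $q$ with $\rho_q(x)<\infty$. The images of the $q$ nearest predecessors of $x$ lie in an $\ell_\infty$-ball of radius $r=\rho_q(x)\log^{O(1)}N$ around $F(x)$. Let $\ell$ be the power of two in $[4hr,8hr)$.

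If $\ell\le W$, the shifted ball lies in one dyadic cube of side $\ell$ with probability at least $1-2hr/\ell\ge1/2$. If $\ell>W$, all shifted points lie in one such cube. Thus $\hat\rho_q(x)\le8hr$, except with probability $N^{-5}$. A union bound over $x$ and $q$ proves (4).

**Running Time.** For each shift, order the points by a depth-first traversal of the dyadic cubes. Comparing two points in this order takes $O(h)$ time, and so does evaluating $T$. Every cube is an interval of the order, so $T(x,\cdot)$ is nondecreasing as one moves away from $x$ in either direction.

Insert the points, in the order $\prec$, into a balanced search tree that is sorted by the depth-first order and supports access by rank. When $x$ is inserted, the values $T(x,y)$ with $y\prec x$ form two sorted sequences, one on each side of $x$. Their $q$-th smallest element is found by binary search with $O(\log N)$ probes. Over all shifts, points and values of $q$, this takes $N\log^{O(1)}N$ time. ∎
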